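# Who Free-Rides? Equilibrium Selection in Strategic Experimentation with Fully Revealing Successes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper selects an equilibrium in the game of strategic experimentation with Poisson bandits where the first success is fully revealing. We add three frictions: players use their bandits in randomly arriving sessions of exponentially distributed length, there is a trickle of outside information, and payoffs are subject to small shocks. However small the frictions, and whatever the number and characteristics of the players, the game then has a unique subgame perfect equilibrium. Neither symmetry nor Markovian behaviour is assumed. We then let the frictions vanish at arbitrary relative rates. With identical players, the limit is the symmetric Markov equilibrium. With two players whose single-agent cut-offs differ, it is an explicit pure-strategy equilibrium. As these two players become alike, it tends to the least efficient of the pure-strategy Markov equilibria with finitely many switches. The same construction gives the limit for any number of equally able players, provided that it meets no ties. Among partners who differ from her only in patience, an agent prefers the most patient, and her payoff jumps when the partner becomes more patient than she is.

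JEL Classification: C73, D83, H41, O32.

Keywords: strategic experimentation, two-armed bandit, equilibrium selection, asynchronous moves, free-riding.

## Introduction

Two laboratories have read about a technique that may or may not work. Either can spend its own time trying it out, and one success would settle the matter for both. While hopes are high, both will try. As failures accumulate, each would rather leave the work to the other. Which of them carries on? Do they take turns, or does each keep up a half-hearted effort? And if a laboratory could choose with whom to share its results, whom should it choose?

The standard model of this situation is that of Cripps, Keller and Rady (2002, henceforth CKR) and Keller, Rady and Cripps (2005), who carried the analysis of Bolton and Harris (1999) over to Poisson bandits. It has too many equilibria to answer these questions. There is a symmetric Markov equilibrium in which effort peters out, and a continuum of equilibria in which the players take turns. There are also equilibria with infinitely many turns, in which almost the efficient amount of information is acquired.

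CKR close by suggesting that asymmetries between the players might reduce this multiplicity, and might make it possible to study the choice of a partner. Later work shows that asymmetry alone is not enough. Das, Klein and Schmid (2020) characterise the Markov equilibria for two players of different ability, and multiplicity persists. Without the Markov restriction, the range of outcomes is wide as well. Hörner, Klein and Rady (2022) study the game in discrete time with short periods. With fully revealing successes, the worst equilibrium there gives the players no more than they would get in isolation, while the best has all of them experiment down to the single-agent cut-off.

We show that three arbitrarily small frictions remove the multiplicity altogether. Each player uses her bandit in short sessions of exponential length that arrive at random times. A small amount of information comes in from outside. The safe payoff varies slightly from one session to the next. With these frictions and fully revealing successes, there is a unique subgame perfect equilibrium (Proposition 2.1). The reason is that waiting no longer leaves the situation unchanged. If everybody waits, outside information carries the belief down to a level where play has already been determined. As only one player moves at a time, the game can be solved by induction on the belief.

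Our main results identify the limit of this equilibrium as the frictions vanish. In the cases that we solve, it depends neither on their relative sizes nor on the distribution of the shocks. For identical players it is the symmetric Markov equilibrium (Proposition 4.1). That conclusion is fragile, however. As soon as one player has a strictly lower single-agent cut-off than all the others, she runs the last leg of experimentation alone (Proposition 5.2).

For two players, and for any number of equally able players in the absence of ties, the same proposition gives the limit at all beliefs. It follows a simple rule, read from pessimistic beliefs towards optimistic ones. Roles stay as they are until some free-rider wants to join in. When she does, she displaces the experimenter with the least at stake, if that player is unwilling to work alongside her. For two nearly identical players, this yields what CKR call the 'simplest' equilibrium, which is the least efficient of their pure-strategy equilibria with finitely many switches. The gains that they obtain from frequent turn-taking are therefore lost.

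A unique prediction allows us to take up the choice of a partner (Proposition 6.1). When agents differ only in their discount rates, a more patient partner is always at least as good. There is a discrete gain from having a partner who is even slightly more patient than oneself.

Each of our frictions has a precedent. Asynchronous moves are used to select equilibria by Lagunoff and Matsui (1997), Frankel and Pauzner (2000), and Calcagno, Kamada, Lovo and Sugaya (2014). Bilodeau and Slivinski (1996) identify a volunteer by backward induction from a deadline. Payoff shocks go back to Harsanyi (1973), and Bhaskar, Mailath and Morris (2013) combine them with sequential moves to justify Markovian behaviour. Outside information appears in Bolton and Harris (2000) and Keller and Rady (2020), where it keeps undiscounted payoffs finite. Heidhues, Rady and Strack (2015) show that indivisible experiments with public outcomes stop at the single-agent cut-off. Finally, the two-player profiles that we select appear among the equilibria of CKR for identical players, and of Das, Klein and Schmid (2020) for players of different ability. Our contribution is to show that these profiles are singled out from all history-dependent behaviour, and to find the rule behind them.

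Section 1 describes the game without frictions. Section 2 adds the frictions and proves uniqueness, and Section 3 prepares the passage to the limit. Sections 4 and 5 treat identical and asymmetric players, respectively. Section 6 turns to the choice of a partner, and Section 7 concludes. The longer proofs are in the Appendix.

## 1 Poisson Bandits with Asymmetric Players

There are $N\ge2$ players, each with a safe arm $S$ and a risky arm $R$. The risky arms are either all good or all bad. Player $i$ discounts at the rate $r_i>0$, and her safe arm yields the flow payoff $s_i>0$. A bad risky arm never pays. A good one pays lump-sums $h_i$ at the rate $\lambda_i>0$, which we call her *ability*. We assume $\lambda_ih_i>s_i$ and choose the unit of her payoffs so that $\lambda_ih_i=s_i+1$. Actions and outcomes are public. After the first success, everybody uses $R$ forever.

Let $p$ be the common belief that the arms are good. We work with the odds $L=p/(1-p)$ and their logarithm $z$; primes denote derivatives with respect to $z$. We write player $i$'s payoff, in per-period terms, as $s_i+(1-p)X_i$ and call $X_i$ her *surplus*. On the same scale, her opportunity cost per unit of information is
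$$c_i(z)=\frac{s_i-L}{\lambda_i}.$$

Let $a_i\in[0,1]$ be the weight that player $i$ puts on $R$. The intensity of experimentation is $A=\sum_j\lambda_ja_j$, and we set $A_{\neg i}=A-\lambda_ia_i$. In these variables, the Bellman equation for a best response to Markovian strategies (CKR, Section 4) reads
$$X_i=A_{\neg i}B_i+\lambda_i\max\{B_i-c_i,0\},\qquad X_i'=L-r_iB_i. \tag{1}$$
The second equation defines $B_i$, the benefit from a unit of information; left derivatives are used at kinks. By (1), $R$ is the best response where $X_i>A_{\neg i}c_i$, and $S$ is the best response where $X_i<A_{\neg i}c_i$.

We call $x_i=X_i/c_i$ the player's *stake*, with $x_i=\infty$ when $c_i\le0$. Thus she experiments when her stake exceeds the intensity supplied by the others. If two players both have small positive stakes, either can experiment while the other free-rides. This is the source of the multiplicity.

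Player $i$'s single-agent cut-off $z_i^*$ solves $L=r_ic_i$, so $e^{z_i^*}=r_is_i/(r_i+\lambda_i)$. It lies below her myopic cut-off $z_i^m=\ln s_i$. Between the two, her stake rises with the belief, as the following lemma shows.

**Lemma 1.1** *Let $X_i$ be locally Lipschitz on an interval with left end $z_i^*$. Suppose that $X_i(z_i^*)\ge0$ and that, almost everywhere,*
$$X_i'\ge L-r_i\,(c_i+X_i/\lambda_i). \tag{2}$$
*Then $X_i>0$ to the right of $z_i^*$. If $X_i\ge\alpha c_i$ at some point, for a constant $\alpha\ge0$, then $X_i>\alpha c_i$ at all higher points.*

PROOF: To the right of $z_i^*$ we have $X_i'+r_iX_i/\lambda_i\ge L-r_ic_i>0$, so $X_i>0$. This also proves the last claim at points where $c_i\le0$. Below $z_i^m$, the function $Z=X_i+\lambda_ic_i$ is positive and satisfies $Z'\ge-r_iZ/\lambda_i$. Hence $(\ln(Z/c_i))'\ge(L-r_ic_i)/(\lambda_ic_i)>0$, and $X_i/c_i$ is strictly increasing. ■

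## 2 The Game with Frictions

Fix $\delta,\kappa\in\,]0,1]$ and $0<\eta<\min\{1,s_1,\dots,s_N\}$. We modify the game in three ways.

*Sessions.* Player $i$ uses her bandit only in sessions, which arrive at the Poisson rate $\lambda_i/\delta$. At the start of a session she picks an arm. She then gets $\xi/\lambda_i$ units of operating time on that arm, compressed into an instant. The variable $\xi$ is exponentially distributed with mean $\delta$ and is drawn after her choice. On average, therefore, she still has one unit of operating time per unit of real time.

*Outside information.* If the arms are good, a public signal reveals this at the rate $\kappa$.

*Shocks.* In each session the safe arm pays $s_i+\eta\varepsilon$ per unit of operating time. The shock $\varepsilon$ is observed before the choice. It has mean zero and a distribution function $\Phi$ whose density is continuous and vanishes outside $[-1,1]$.

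Arrivals, session lengths and shocks are independent of each other and of the quality of the arms, and all are publicly observed. A strategy may be random and may depend on the entire history. A subgame perfect equilibrium is a profile of strategies that are optimal after every history, given the belief derived from Bayes' rule.

We speak of *news* when there is a success or an outside signal. After news, everybody chooses $R$, because $\eta<1$. Before news, $z$ drifts down at the rate $\kappa$ and falls by $\xi$ in every risky session.

Let $L_t$ denote the odds at time $t$ in the absence of news, and set $w_i=(1+L)/\lambda_i$. Given the sessions and choices up to $t$, the probability of no news so far is $(1-p)(1+L_t)$. So news arrives with probability $(1-p)(-dL_t)$, and it raises the per-period payoff to $s_i+1$. A risky session before news adds $-(1-p)\,r_ie^{-r_it}\delta(c_i+\eta w_i\varepsilon)$ to the expected payoff, relative to a safe one. Integrating by parts, we find that player $i$'s payoff between sessions is $s_i+(1-p)U_i$, where
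$$U_i=L-r_i\Lambda_i,\qquad \Lambda_i=\mathrm E\left[\int_0^\infty e^{-r_it}L_t\,dt+\delta\sum e^{-r_it}(c_i+\eta w_i\varepsilon)\right]. \tag{3}$$
The expectation is conditional on the arms being bad. The sum runs over her own risky sessions, with $c_i$ and $w_i$ evaluated at the start of each. She minimises the *loss* $\Lambda_i$.

Define $\pi_i(z,B)=\mathrm E\max\{B-c_i-\eta w_i\varepsilon,0\}$. A player cannot do better than with full information. She can always ignore all future information and choose myopically in the light of each shock. In any equilibrium, therefore,
$$0\le\lambda_i\pi_i(z,0)\le U_i\le L,\qquad\text{and so}\qquad 0\le\Lambda_i\le L/r_i. \tag{4}$$

Suppose for the moment that losses depend on $z$ only. Let $M_i(z)=\mathrm E\,\Lambda_i(z-\xi)$ be the expected loss after a risky session, and let $B_i=(\Lambda_i-M_i)/\delta$. Player $i$ chooses $R$ when $c_i+\eta w_i\varepsilon<B_i$, which has probability
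$$a_i=\Phi\!\left(\frac{B_i-c_i}{\eta w_i}\right).$$
Her Bellman equation is
$$\kappa\Lambda_i'=U_i-A_{\neg i}B_i-\lambda_i\pi_i(z,B_i). \tag{5}$$
As $\xi$ is exponential, $M_i'=B_i$. In terms of $X_i=L-r_iM_i=U_i+r_i\delta B_i$, we obtain
$$X_i'=L-r_iB_i,\qquad \kappa\delta B_i'=X_i-(\kappa+r_i\delta+A_{\neg i})B_i-\lambda_i\pi_i(z,B_i). \tag{6}$$
If nobody ever experiments, then $\Lambda_i=L/(r_i+\kappa)$, and
$$B_i=\frac{L}{(r_i+\kappa)(1+\delta)},\qquad X_i=L-r_iB_i. \tag{7}$$

**Proposition 2.1 (Uniqueness)** *The game with frictions has a subgame perfect equilibrium. It is unique up to the choice of an indifferent player, and indifference has probability zero in every session. Before news, player $i$ chooses $R$ when $c_i+\eta w_i\varepsilon<B_i(z)$, where $(X_i,B_i)_{i\le N}$ is the solution of (6) that agrees with (7) for all sufficiently low $z$.*

PROOF: Choose $\underline z$ such that $\delta(c_i-\eta w_i)>L/r_i$ for all $i$ and all $z\le\underline z$. On this half-line, (7) solves (6) with $a_i=\pi_i=0$. The right-hand side of (6) is of class $C^1$ and grows at most linearly in $(X,B)$. So the solution extends uniquely to all $z$, and it is of class $C^2$.

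Set $M_i=(L-X_i)/r_i$ and $\Lambda_i=M_i+\delta B_i$. Then $\delta M_i'=\Lambda_i-M_i$ and $M_i(-\infty)=0$, so $M_i(z)=\mathrm E\,\Lambda_i(z-\xi)$, and (5) holds. The state never rises, and $\Lambda_i$ is bounded below any given state. By Dynkin's formula, no strategy gives player $i$ a smaller loss than $\Lambda_i$ against the stated strategies of the others, and her stated strategy attains it. This proves existence.

Now take any equilibrium. Consider all histories without news that end between sessions in a state $y\le z$. Let $d(z)$ be the supremum, over these histories and over players $i$, of the distance between the equilibrium loss and $\Lambda_i(y)$. The function $d$ is non-decreasing, and it is finite by (4). At states $z\le\underline z$, a risky session costs more than $L/r_i$ and saves at most $L/r_i$. So nobody experiments there, and $d(\underline z)=0$.

Fix $\bar z$, and consider a session of player $j$ in a state $y\le\bar z$. Her expected loss from $S$ is within $d(y)$ of $\Lambda_j(y)$. Her expected loss from $R$ is within $d(y)$ of $M_j(y)+\delta(c_j+\eta w_j\varepsilon)$. She must therefore choose as stated in the proposition unless
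$$|B_j-c_j-\eta w_j\varepsilon|\le2d(y)/\delta.$$
As the density of $\varepsilon$ is bounded, this event has probability at most a constant times $d(y)$. Outside the event, each player's loss differs from its value in the stated profile by at most $d(y)$. On the event, the difference is bounded by a constant. Before the shock is drawn, the expected difference is thus at most a constant times $d(y)$.

Until the first session, the two profiles generate the same loss. Conditioning on the time of that session, we obtain a constant $C$ such that
$$d(z)\le C\int_0^\infty d(z-\kappa t)\,dt=\frac C\kappa\int_{\underline z}^zd(y)\,dy\qquad\text{for }\underline z\le z\le\bar z.$$
Gronwall's inequality gives $d=0$. As $\bar z$ was arbitrary, all choices are as stated unless $c_j+\eta w_j\varepsilon=B_j$. ■

In particular, the players cannot reward or punish each other except through the belief. Markovian behaviour is a conclusion here rather than an assumption.

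## 3 Vanishing Frictions

We now keep the players' parameters and $\Phi$ fixed, and let $(\delta,\kappa,\eta)\to0$ in any manner. Setting the frictions to zero in (6) gives (1). The question is which of the many solutions of (1) is approached.

Write $Y_i=B_i-c_i$ for the net benefit of experimenting. On bounded intervals and for small frictions, $a_i=1$ wherever $Y_i$ is above a given positive number, and $a_i=0$ wherever it is below a given negative one.

**Lemma 3.1** *In equilibrium, $0\le B_i\le s_i/\lambda_i$. Every sequence of vanishing frictions has a subsequence along which the following hold.*

*(i) Each $X_i$ converges locally uniformly to a locally Lipschitz function $\bar X_i\ge0$ that satisfies (2). Payoffs converge to $s_i+(1-p)\bar X_i$ uniformly in $p$.*

*(ii) Uniformly on bounded intervals,*
$$\kappa\delta Y_i'=\bar X_i-A_{\neg i}c_i-AY_i+o(1). \tag{8}$$

*(iii) All $\bar X_i$ vanish up to $\min_jz_j^*$. For any $z$ below this point, eventually nobody experiments on $]-\infty,z]$.*

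PROOF: The second equation in (6) can be written as $\kappa\delta B_i'=U_i-(\kappa+A_{\neg i})B_i-\lambda_i\pi_i$. By (4), the right-hand side is positive whenever $B_i<0$, so $B_i\ge0$ throughout. Since $\pi_i\ge B_i-c_i$, it follows that
$$\kappa\delta B_i'\le U_i-\lambda_i(B_i-c_i)\le s_i-\lambda_iB_i. \tag{9}$$
Hence $B_i\le s_i/\lambda_i$.

The functions $X_i$ are therefore uniformly bounded and uniformly Lipschitz on bounded intervals, and $X_i-U_i\to0$. The Arzelà–Ascoli theorem provides the subsequence. Integrating the first inequality in (9) over any bounded interval gives $\int B_i\le\int(c_i+\bar X_i/\lambda_i)+o(1)$, which yields (2). Payoffs lie between $\max\{s_i,p(s_i+1)\}$ and $s_i+p$, so their convergence is also uniform near $p=0$ and $p=1$.

Part (ii) follows from (6) and the bound $|\pi_i-a_iY_i|\le\eta w_i$. For (iii), note that $L/r_i<c_i-\eta w_i$ on $]-\infty,z]$ for all $i$ once $\eta$ is small. So (7) is the solution there, and its $X_i$ tends to zero. ■

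Equation (8) says that net benefits adjust much faster than surpluses. We exploit this through an elementary *barrier principle*. Let $y$ be a Lipschitz function on a fixed interval, depending on the frictions but bounded uniformly in them. Suppose that $\kappa\delta y'\ge\gamma$ wherever $y$ is below a certain level, with $\gamma>0$ fixed. Then $y$ reaches that level within a distance $O(\kappa\delta)$ of the left end, and does not fall below it afterwards. The same holds with the inequalities reversed.

**Lemma 3.2** *Consider a subsequence as in Lemma 3.1, a bounded interval $I$, and a compact subinterval $J$ that does not contain the left end of $I$.*

*(i) If $\bar X_i-A_{\neg i}c_i$ has a fixed sign and is bounded away from zero on $I$, then eventually $Y_i$ has that sign and is bounded away from zero on $J$.*

*(ii) If all $a_j$ eventually equal fixed constants on $I$, with $A>0$, then $Y_i\to(\bar X_i-A_{\neg i}c_i)/A$ uniformly on $J$.*

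PROOF: For (i), apply the barrier principle to $Y_i$ at a small level of the given sign, using $0\le A\le\sum_j\lambda_j$. For (ii), apply it from both sides to $Y_i-(\bar X_i-A_{\neg i}c_i)/A$. ■

In what follows we identify the limit along an arbitrary subsequence of this kind. That establishes convergence of the whole family.

## 4 Identical Players

Suppose that all players have the same parameters, and drop the index $i$. By Proposition 5.1 of CKR, the game without frictions has a unique symmetric Markov equilibrium. Its surplus vanishes up to $z^*$, and above $z^*$ it solves
$$X'=L-r\max\left\{c,\ \frac{X+\lambda c}{N\lambda}\right\}. \tag{10}$$
The weight on $R$ is $\min\{1,x/((N-1)\lambda)\}$. It is strictly between 0 and 1 on the interval between $z^*$ and a second cut-off.

**Proposition 4.1 (Identical players)** *With identical players, equilibrium payoffs converge uniformly to those of the symmetric Markov equilibrium as the frictions vanish. The probability of choosing $R$ converges to the weight on $R$ in that equilibrium at every belief other than its two cut-offs.*

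PROOF: The solution of (6) is symmetric because it is unique. Lemma 3.1(iii) covers $z<z^*$, and Lemma 1.1 gives $\bar X>0$ for $z>z^*$. Equation (8) becomes
$$\kappa\delta Y'=(1-a)\bar X+a\left[\bar X-(N-1)\lambda c-N\lambda Y\right]+o(1).$$
Let $Y^0=\max\{0,(\bar X-(N-1)\lambda c)/(N\lambda)\}$. Fix $\beta>0$ and a compact interval above $z^*$, and let the frictions be small.

Where $Y\ge Y^0+\beta$, we have $a=1$, and the bracket is at most $-N\lambda\beta$. Where $Y\le Y^0-\beta$, either $a=0$, or $Y^0>0$ and the bracket is at least $N\lambda\beta$. In both of these latter cases, $\kappa\delta Y'\ge\min\{\bar X,N\lambda\beta\}+o(1)$. By the barrier principle, $Y\to Y^0$ locally uniformly above $z^*$. So $\bar X$ solves (10), and $a\to1$ wherever $Y^0>0$.

Between the two cut-offs, $Y\to0$. With $a^0=\bar X/((N-1)\lambda c)$, we then have
$$\kappa\delta\,(Y/w)'=(N-1)\lambda\,\frac cw\,(a^0-a)+o(1).$$
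Since $a$ is a non-decreasing function of $Y/w$, the barrier principle, applied on small intervals, gives $a\to a^0$. ■

## 5 Asymmetric Players

From now on, one player has a strictly lower single-agent cut-off than all the others. We label her player 1.

We construct a pure-strategy profile for the game without frictions, with surpluses $\hat X_i$, by moving from low beliefs to high ones. Up to $z_1=z_1^*$, everybody plays $S$ and $\hat X_i=0$. On each of a sequence of intervals $]z_k,z_{k+1}]$, the players in a set $E_k$ play $R$ and the others play $S$. We call the former *insiders* and the latter *outsiders*. With $A_k=\sum_{i\in E_k}\lambda_i$, the surpluses are continuous and solve
$$\hat X_i'=L-r_i\,\frac{\hat X_i+\lambda_ic_i}{A_k}\quad(i\in E_k),\qquad \hat X_i'=L-r_i\,\frac{\hat X_i}{A_k}\quad(i\notin E_k). \tag{11}$$
Up to a multiple of $e^{-r_iz/A_k}$, the solutions are $L-s_i$ and $A_kL/(A_k+r_i)$, respectively.

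We start with $E_1=\{1\}$. If $E_k$ contains everybody, we set $z_{k+1}=\infty$ and stop. Otherwise we proceed in two steps.

*Entry.* The threshold $z_{k+1}$ is the first point at which the stake of some outsider $j$ reaches $A_k$. She becomes an insider.

*Displacement.* Let $m$ be the member of $E_k$ with the smallest stake at $z_{k+1}$. If $x_m<A_k+\lambda_j-\lambda_m$, she becomes an outsider. Everybody else keeps her role.

We use this construction beyond $z_2$ only when $N=2$ or all abilities are equal. In the latter case, we say that it meets a *tie* if two outsiders reach $A_k$ at once, or if the smallest stake in $E_k$ at $z_{k+1}$ is at most $A_k$ and belongs to two insiders. With two players there can be no tie.

**Proposition 5.1 (Displacement equilibrium)** *Suppose that $N=2$, or that abilities are equal and there is no tie. Then the construction ends after at most $N(N+1)/2$ thresholds, and no player experiments below her own single-agent cut-off. On each interval $]z_k,z_{k+1}[$,*
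$$\hat X_i>(A_k-\lambda_i)c_i\quad(i\in E_k),\qquad \hat X_i<A_kc_i\quad(i\notin E_k), \tag{12}$$
*and the profile is a Markov perfect equilibrium of the game without frictions. For any $N$, a common ability and distinct $s_1,\dots,s_N$, there is no tie if all discount rates are sufficiently small.*

PROOF: See the Appendix. ■

We call this profile the *displacement equilibrium*. Our main result is that the frictions select it.

**Proposition 5.2 (Selection)** *Let $z_1^*<z_j^*$ for all $j\ne1$, and let $(\delta,\kappa,\eta)\to0$ in any manner.*

*(i) Suppose that $N=2$, or that abilities are equal and there is no tie. Then the payoffs in the unique subgame perfect equilibrium converge uniformly to those of the displacement equilibrium. On any closed set of beliefs that contains no threshold, the two equilibria prescribe the same actions once the frictions are small enough.*

*(ii) For any $N$ and any abilities, the same conclusions hold at beliefs up to $z_2$. In the limit, nobody experiments below $z_1$, and player 1 experiments alone between $z_1$ and $z_2$.*

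PROOF: See the Appendix. ■

Two features of (8) drive the result. First, a profile of strict best responses reinforces itself: while it is played, every $Y_i$ is pulled towards a value of the sign that supports it. Roles therefore persist as the belief rises, even where another assignment would also be an equilibrium of the game without frictions.

Second, an entrant can upset only one other player. Her entry lowers the net benefits of all insiders, but the one with the smallest stake gives way first, and her withdrawal relieves the others. That withdrawal raises the net benefits of all outsiders, but the entrant is ahead of them and fills the gap.

With two players, player 2 uses a cut-off strategy. If player 1's stake at $z_2$ is at least $\lambda_2$, she does so too. Otherwise, as the belief falls, player 1 is the first to stop experimenting and later returns to run the last leg. The second case always applies to similar players.

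**Corollary 5.1 (Nearly identical players)** *Let $N=2$, and let the players' parameters converge to common values while $z_1^*<z_2^*$. Then the thresholds and payoffs of the displacement equilibrium converge to those of the 'simplest' equilibrium in Proposition 6.1 of CKR, with player 1 as the last experimenter. In this limit, player 2 has the strictly higher payoff at all $z>z_1$.*

PROOF: For two players with the same $\lambda$ and $s$, equation (1) shows that each surplus solves, above $z_1$,
$$X'=L-r\,b_e(z,X),\qquad b_0=c+X/\lambda,\qquad b_1=\min\{X/\lambda,\ b_0/2\}. \tag{13}$$
Here $r$ is the player's own discount rate, and $e=1$ if the other player experiments and $e=0$ if not. Along the equilibrium, $0\le b_1<b_0$.

Carry out the construction for identical players, with $E_1=\{1\}$. Both surpluses start at zero, so (13) gives $\hat X_2>\hat X_1$ on $]z_1,z_2]$. At $z_2$ we thus have $x_1<x_2=\lambda$, and player 1 is displaced. She re-enters at $z_3$, where $x_1=\lambda$. These are the conditions that define the two upper cut-offs of the 'simplest' equilibrium. On $]z_2,z_3]$ we have $\hat X_2>\lambda c\ge\hat X_1$ by Lemma 1.1. Above $z_3$, both surpluses solve the same equation, so their order is preserved.

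At $z_2$ and $z_3$, the entrant's $\hat X-\lambda c$ has the derivative $2L-rc>0$. As the displacement condition is strict, thresholds and surpluses depend continuously on the parameters. ■

By Proposition 6.2 of CKR, this equilibrium has the lowest total payoff among the pure-strategy Markov equilibria with finitely many switches. Comparing the corollary with Proposition 4.1, we see that the order of limits matters. If the asymmetry vanishes first, we obtain the symmetric equilibrium. If the frictions vanish first, we obtain the 'simplest' one.

## 6 The Choice of a Partner

Consider an agent with discount rate $r$. Her partner has the same $\lambda$ and $s$, and the discount rate $\rho\ne r$. Let $v(z;\rho)$ be the agent's payoff in the displacement equilibrium.

**Proposition 6.1 (Choice of a partner)** *The payoff $v(z;\rho)$ is non-increasing in $\rho$, and strictly decreasing if $z\ge z^m$. At every $z$ above the agent's single-agent cut-off,*
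$$\lim_{\rho\uparrow r}v(z;\rho)>\lim_{\rho\downarrow r}v(z;\rho).$$

PROOF: The jump follows from Corollary 5.1. It remains to compare two rates $\tilde\rho<\rho$ on the same side of $r$. Tildes refer to the equilibrium with $\tilde\rho$. Write $X$ for the agent's surplus and $P$ for the partner's. We use the comparison theorem for (13): a surplus rises if its initial value rises, if the discount rate falls, or if the other player experiments at more beliefs.

Suppose first that $r<\tilde\rho<\rho$, so that the agent is player 1. Until he enters, the partner's surplus is $\int_{z_1}^ze^{y-\rho(z-y)/\lambda}\,dy$, which is strictly decreasing in $\rho$. Hence $\tilde z_2<z_2<z^m$. The partner experiments precisely above this threshold. So $\tilde X\ge X$, with strict inequality above $\tilde z_2$.

Now suppose that $\tilde\rho<\rho<r$, so that the partner is player 1 and $\tilde z_1<z_1$. Until she enters, the agent's surplus is $\int_{z_1}^ze^{y-r(z-y)/\lambda}\,dy$. Hence $\tilde z_2<z_2$, and $\tilde X>X$ on $]\tilde z_1,\tilde z_2]$. On $]\tilde z_2,z_2]$, Lemma 1.1 gives $\tilde X>\lambda c\ge X$.

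Let $z_3\ge z_2$ be the point above which both players experiment. The more patient partner has a positive surplus at $z_1$, has the lower discount rate, and is helped at more beliefs. So $\tilde P>P$ above $z_1$. In particular $\tilde P(z_3)>P(z_3)\ge\lambda c(z_3)$, which implies $\tilde z_3\le z_3$. Above $z_2$, therefore, the more patient partner experiments wherever the less patient one does, and the inequality $\tilde X>X$ persists. ■

Suppose that an even number of agents, who differ only in their discount rates and no two of whom are alike, form pairs at a prior above the myopic cut-off. All of them rank partners by patience. In a stable matching the two most patient agents must therefore be paired, then the next two, and so on.

Corollary 5.1 also shows that ability can be a burden. If two players differ only in $\lambda_i$, and only slightly, the abler one has the lower cut-off and runs the last leg. At any given belief above their common limiting cut-off, she would gain by becoming slightly less able than her partner, with $\lambda_ih_i$ held fixed.

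## 7 Concluding Remarks

Three restrictions on our results should be kept in mind. First, successes are fully revealing. The proof of uniqueness relies on the belief never rising before the uncertainty is resolved, so it does not apply to the inconclusive successes of Keller and Rady (2010).

Second, the exponential distribution of session lengths is what reduces the equilibrium conditions to ordinary differential equations. We have not shown that other distributions, or other kinds of friction, lead to the same limit.

Third, with three or more asymmetric players, we have identified the limit beyond the last leg only for equal abilities and in the absence of ties. Ties can be checked for from the explicit solutions of (11), and we have excluded them for patient players with distinct safe payoffs. We have not proved that they are absent for almost all parameters. With unequal abilities, one entry may set off several changes of role, and it would be interesting to know where such a cascade ends.

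## Appendix

### Proof of Proposition 5.1

We show by induction that the following conditions hold at $z_k$.

- Every insider has $z_k\ge z_i^*$, $\ \hat X_i\ge\max\{0,(A_k-\lambda_i)c_i\}$ and $\hat X_i+\lambda_ic_i>0$.
- Every outsider has $0\le\hat X_i<A_kc_i$.

They hold for $k=1$, since all $c_i(z_1)$ are positive.

Suppose that they hold at $z_k$, and write $\hat B_i=(L-\hat X_i')/r_i$. By (11), an outsider's surplus is positive to the right of $z_k$, so it would reach $A_kc_i$ before her myopic cut-off. If there are outsiders, then, $z_k<z_{k+1}<\infty$, and each of them has $c_i>0$ and $0\le\hat B_i\le c_i$ up to $z_{k+1}$.

For an insider, $Z=\hat X_i+\lambda_ic_i$ solves $Z'=-r_iZ/A_k$ and stays positive. So $0<\hat B_i=Z/A_k\le Z/\lambda_i$. Inequality (2) thus holds for all players, and Lemma 1.1 gives (12). For insiders, the strict inequality extends to $z_{k+1}$. When $k=1$, this argument needs no assumption on $N$ or on abilities.

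Next, the entrant $j$ is above her single-agent cut-off. This is clear if she has been an insider before. If not, $\hat B_j=\hat X_j/A_l$ on each interval $]z_l,z_{l+1}]$ with $l\le k$. This function starts at zero and solves $A_l\hat B_j'=L-r_j\hat B_j$ between thresholds. It never jumps up, because $A_l$ is non-decreasing when abilities are equal, and $k=1$ when $N=2$. So $\hat B_j<L/r_j$ throughout. At entry $\hat B_j=c_j$, and hence $z_{k+1}>z_j^*$.

Now let all abilities equal $\lambda$. If nobody is displaced, then $A_{k+1}=A_k+\lambda$. All members of $E_{k+1}$ have stakes of at least $A_k$, and all other players have smaller ones. If $m$ is displaced, then $A_{k+1}=A_k$. The entrant's stake is $A_k$, player $m$'s is smaller, and the conditions for the others are unchanged. In both cases the induction continues.

When there are $K$ insiders, each displacement replaces one whose stake is below $\lambda K$ by one whose stake exceeds $\lambda K$ from then on. There are thus at most $K$ displacements at this size, and at most $N+\sum_{K=1}^{N-1}K=N(N+1)/2$ thresholds in all.

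For $N=2$, player 2 enters with $x_2=\lambda_1$. If $x_1\ge\lambda_2$, both are insiders from then on. Otherwise player 1 is an outsider until $x_1=\lambda_2$. At that point $x_2>\lambda_1$ by Lemma 1.1, so player 2 is not displaced. The conditions hold at each of these thresholds.

By (12) and continuity, the prescribed actions attain the maximum in (1) above $z_1$. Up to $z_1$, we have $\hat B_i=L/r_i\le c_i$, so $S$ attains it. The profile is therefore a Markov perfect equilibrium.

For the last claim, note that the above applies up to the first tie. As $\hat B_i\ge0$, we have $\hat X_i\le L$. Then (2) gives $\hat X_i'\ge L-r_is_i/\lambda$, so that
$$0\le L-\hat X_i\le e^{z_i^*}+r_is_i(z-z_i^*)/\lambda\qquad\text{for }z\ge z_i^*.$$
Since $z_i^*=\ln r_i+O(1)$, this bound tends to zero with $r_i$, uniformly on bounded intervals. At any threshold after the first, an entrant $j$ has $L\ge\hat X_j\ge s_j-L>0$, so $s_j/2\le L<s_j$. A tie requires two players $i$ and $l$ to have the same finite stake there, that is, $\hat X_i(s_l-L)-\hat X_l(s_i-L)=0$. For small discount rates the left-hand side is uniformly close to $L(s_l-s_i)$, which is bounded away from zero. ■

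### Proof of Proposition 5.2

Near $z_1$, the intensity $A$ may be close to zero, and (8) gives little control over the outsiders. The following lemma, which holds for all frictions, deals with this.

**Lemma A.1** *If $a_j=0$ on $]-\infty,\zeta]$ for all $j\ne1$, then $B_j\le L/r_j$ on this half-line for all $j\ne1$.*

PROOF: We first show that $a_1$ is non-decreasing, dropping the index 1. On the half-line, player 1 faces a single-agent problem. For any fixed plan of choices, her loss (3) is affine in the initial odds. So $\Lambda$ is concave in $L$, and so is $M$. Thus $X$ is convex in $L$ and vanishes at $L=0$, which gives $X'\ge X$.

Let $q=Y/w=(\lambda B-s+L)/(1+L)$, so that $a=\Phi(q/\eta)$. By Lemma 3.1, $q<1$. With $\Pi(q)=\mathrm E\max\{q-\eta\varepsilon,0\}$, we have $\lambda\pi=(1+L)\Pi(q)$ and $B'=wq'-L(1-q)/\lambda$. Equation (6) becomes
$$\kappa\delta wq'=X-(\kappa+r\delta)B-(1+L)\Pi(q)+\kappa\delta L(1-q)/\lambda. \tag{A.1}$$
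At a point where $q'=0$, differentiation gives
$$\kappa\delta wq''=X'+(\kappa+r\delta+\kappa\delta)L(1-q)/\lambda-L\Pi(q).$$
Using $X'\ge X$ and substituting for $X$ from (A.1), we find
$$\kappa\delta wq''\ge(\kappa+r\delta)\left[B+L(1-q)/\lambda\right]+\Pi(q)>0.$$
By (7), $q'>0$ for low $z$. It cannot have a first zero, so $q$ is increasing and $A=\lambda_1a_1$ is non-decreasing.

Now take $j\ne1$. For low $z$ we have $\Lambda_j'=L/(r_j+\kappa)<L/r_j$. Suppose that there is a first point where $\Lambda_j'=L/r_j$. At this point $U_j'=0$ and $\Lambda_j''\ge L/r_j>0$. Moreover $B_j=\mathrm E\,\Lambda_j'(z-\xi)\le\Lambda_j'$, so $\delta B_j'=\Lambda_j'-B_j\ge0$. Differentiating (5), in which $\pi_j=0$, gives
$$\kappa\Lambda_j''=U_j'-A'B_j-AB_j'\le0,$$
a contradiction. So $\Lambda_j'<L/r_j$ throughout, and $B_j=\mathrm E\,\Lambda_j'(z-\xi)\le L/r_j$. ■

Fix a subsequence as in Lemma 3.1. Say that $E_k$ *prevails* on an open interval if, on each compact subinterval, the $Y_i$ are eventually bounded away from zero, positive for $i\in E_k$ and negative for $i\notin E_k$. Consider two statements.

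- $Q(k)$: $\ \bar X=\hat X$ up to $z_k$, and $E_k$ prevails on $]z_k,z_k+\omega[$ for some $\omega>0$.
- $P(k)$: $\ \bar X=\hat X$ up to $z_{k+1}$, and $E_k$ prevails on $]z_k,z_{k+1}[$.

*Step 1: $Q(1)$ holds.* By Lemma 3.1(iii), $\bar X=0=\hat X$ up to $z_1$. Choose $\omega>0$ with $z_1+\omega<z_j^*$ for all $j\ne1$. There is then a $\gamma>0$ such that $L/r_j-c_j\le-\gamma$ on $]-\infty,z_1+\omega]$ for these players. Let $\eta$ be so small that $\eta w_j<\gamma$ there.

Let $\zeta\le z_1+\omega$ be the largest point up to which none of these players experiments. By Lemma A.1, $Y_j\le-\gamma<-\eta w_j$ up to $\zeta$. Continuity then forces $\zeta=z_1+\omega$. On $]z_1,z_1+\omega]$ we thus have $A_{\neg1}=0$, and $\bar X_1>0$ by Lemma 1.1. Lemma 3.2(i) gives the required sign of $Y_1$.

*Step 2: $Q(k)$ implies $P(k)$.* Let $f_i=\bar X_i-(A_k-\lambda_i)c_i$ for insiders and $f_i=\bar X_i-A_kc_i$ for outsiders. Let $\zeta\le z_{k+1}$ be the largest point such that $E_k$ prevails on $]z_k,\zeta[$. By Lemma 3.2(ii), $Y_i\to f_i/A_k$ locally uniformly on this interval. So $\bar X$ solves (11) there, and $\bar X=\hat X$ up to $\zeta$.

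Suppose that $\zeta<z_{k+1}$. By (12) and continuity, there are a $\beta>0$ and an interval around $\zeta$ on which $f_i\ge2A_k\beta$ for insiders and $f_i\le-2A_k\beta$ for outsiders. At its left end, eventually $Y_i>\beta$ for insiders and $Y_i<-\beta$ for outsiders.

At a first point where one of these inequalities became an equality, exactly the insiders would experiment. Equation (8) would give $\kappa\delta Y_i'\ge A_k\beta+o(1)$ for an insider with $Y_i=\beta$, and $\kappa\delta Y_i'\le-A_k\beta+o(1)$ for an outsider with $Y_i=-\beta$. Neither is possible at such a first point. So $E_k$ prevails beyond $\zeta$, a contradiction.

Steps 1 and 2 with $k=1$ use no assumption on $N$ or on abilities. Together with Lemma 3.1, they prove part (ii).

*Step 3: near a threshold, only two players can change their actions.* Assume $P(k)$ with $z_{k+1}<\infty$. Let $j$ be the entrant, and let $m$ be an insider with the smallest stake. We claim that there is an interval $W=[z_{k+1}-\omega,z_{k+1}+\omega]$ on which, eventually, the $Y_i$ of all players other than $j$ and $m$ keep their signs and are bounded away from zero.

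For $N=2$ there is nothing to prove, so let all abilities equal $\lambda$. Call an insider $i\ne m$ *secure* if her stake at $z_{k+1}$ exceeds $A_k$, and *exposed* otherwise. All outsiders and all exposed insiders have positive costs at $z_{k+1}$. So does $m$ if anybody is exposed. For these players, set $D_i=B_i/c_i$ and $\bar x_i=\bar X_i/c_i$. Near $z_{k+1}$, equation (8) becomes
$$\kappa\delta D_i'=\bar x_i+\lambda a_i-AD_i+o(1). \tag{A.2}$$

Since there is no tie, we can choose $\omega>0$ and $\gamma\in\,]0,\lambda[$ such that, on $W$,
$$\begin{aligned}
&\bar x_l\le A_k-\gamma, &&\bar x_j-\bar x_l\ge\gamma &&\text{for outsiders } l\ne j,\\
&\bar x_i+\lambda\ge A_k+\gamma, &&\bar x_i-\bar x_m\ge\gamma &&\text{for exposed } i,\\
&\bar X_i-A_kc_i\ge\gamma, &&\bar X_i\ge\gamma &&\text{for secure } i.
\end{aligned}$$
Let $\beta=\gamma/(4N\lambda)$, and consider the inequalities
$$\begin{aligned}
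&D_l<1-\beta, &&D_j-D_l>2\beta &&\text{for outsiders } l\ne j,\\
&D_i>1+\beta, &&D_i-D_m>2\beta &&\text{for exposed } i,\\
&Y_i>\beta && &&\text{for secure } i.
\end{aligned}\tag{A.3}$$
At the left end of $W$, we have $Y_i\to f_i/A_k$ by $P(k)$ and Lemma 3.2(ii). So $D_i$ tends to $\bar x_i/A_k$ for outsiders and to $(\bar x_i+\lambda)/A_k$ for insiders, and (A.3) eventually holds there.

Suppose that there is a first point in $W$ where one of the inequalities becomes an equality. For small frictions, all insiders other than $m$ choose $R$ at this point, and all outsiders other than $j$ choose $S$. There are five cases.

- If $D_j-D_l=2\beta$, then (A.2) and $a_j\ge a_l$ give $\kappa\delta(D_j-D_l)'\ge\gamma-2N\lambda\beta+o(1)>0$.
- If $D_i-D_m=2\beta$, the same bound applies to $(D_i-D_m)'$, because $a_i\ge a_m$.
- If $D_l=1-\beta$, then $D_j\ge1+\beta$. So $a_j=1$ and $A\ge A_k$. Hence $\kappa\delta D_l'\le A_k-\gamma-A_k(1-\beta)+o(1)<0$.
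- If $D_i=1+\beta$ for an exposed $i$, then $D_m\le1-\beta$. So $a_m=0$ and $A\le A_k$. Hence $\kappa\delta D_i'\ge A_k+\gamma-A_k(1+\beta)+o(1)>0$.
- If $Y_i=\beta$ for a secure $i$, then $0\le A_{\neg i}\le A_k$, and (8) gives $\kappa\delta Y_i'\ge\gamma-N\lambda\beta+o(1)>0$.

In each case the derivative has the wrong sign for a first equality. So (A.3) holds throughout $W$, which proves the claim.

*Step 4: $P(k)$ implies $Q(k+1)$.* By Step 3, $0\le A_{\neg j}\le A_k$ on $W$. We have $\bar X_j=A_kc_j$ at $z_{k+1}>z_j^*$. So Lemma 1.1 gives $\bar X_j>\max\{0,A_kc_j\}$ to the right of $z_{k+1}$. By Lemma 3.2(i), $Y_j$ is eventually positive and bounded away from zero on compact subintervals of $]z_{k+1},z_{k+1}+\omega[$.

On such subintervals, $A_{\neg m}$ eventually equals $\alpha=A_k+\lambda_j-\lambda_m$. If the construction displaces $m$, then $\bar X_m<\alpha c_m$ at $z_{k+1}$, and hence nearby. If it does not, then $\bar X_m\ge\alpha c_m$ at $z_{k+1}$, and Lemma 1.1 makes the inequality strict to the right. In either case, Lemma 3.2(i) gives $Y_m$ the required sign, after reducing $\omega$ if necessary. Together with Step 3, this proves $Q(k+1)$.

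By induction, $P(k)$ holds for every $k$. So $\bar X=\hat X$, and payoffs converge uniformly by Lemma 3.1(i). Actions eventually agree on every compact interval of states that contains no threshold. Beliefs near 0 are covered by Lemma 3.1(iii). At beliefs near 1, we have $c_i+\eta w_i<0\le B_i$ for small $\eta$, so everybody chooses $R$. This proves part (i). ■
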